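\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}
\title{The $N$-player war of attrition with announced exits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the dynamic $N$-player \textit{War of Attrition} of Haigh and Cannings the players revise their waiting times after every exit, and in the static model they never do. Each round of the dynamic model has an evolutionarily stable strategy (ESS). We show that these strategies together can be invaded by a mutant that deviates in two rounds. For prizes $V_1<\dots<V_N$, the dynamic game as a whole has an ESS if and only if $(N-k+1)V_k$ is strictly concave in $k$.

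We then consider all $2^{N-2}$ models in which a prescribed set of exits is announced. A scalar recursion decides which of them have an ESS, except on a null set of prizes. Already for $N=4$ it can happen that none has. For prizes $V_k=V(k/N)$, with $V\in\mathcal{C}^2[0,1]$, $V'>0$ and $N$ large, we determine up to borderline cases when at least one of the models has an ESS.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
The \textit{War of Attrition} was proposed by J. Maynard Smith \cite{Maynard} in 1974 as a model of animal contests that are decided by persistence. Two players pay for the time they wait, and the more patient one takes a prize. By the work of D. T. Bishop and C. Cannings \cite{BC}, an exponentially distributed waiting time is the only \textit{evolutionarily stable strategy}, or ESS. In 1989 J. Haigh and C. Cannings \cite{HC} passed to $N$ players and a prize for each place in the order of leaving. In their \textit{dynamic model} (Model C) the survivors choose new waiting times after each exit, and in their \textit{static model} (Model D) the first choice is final. They solved the dynamic model by backward induction and found a unique ESS in each round. The static model may or may not have an ESS.

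We take the names of the two models from P. Helgesson and B. Wennberg \cite{HW}, who showed that the models have the same time evolution as $N\to\infty$. They also proved that the static model has an ESS for convex prizes, and that it has none for the concave prizes $(k/N)^\beta$, $0<\beta<1$, when $N$ is large. This leaves the impression that seeing the others leave always stabilizes the contest. We ask whether that is so. \emph{Which exits should be announced to the players if the game is to have an ESS, and can this always be arranged?}

The question is open even when all exits are announced. Backward induction tests a mutant in one round at a time, whereas a mutant in the static model changes its behaviour throughout the contest. To compare the models one must test strategies for the whole game in both. That the two tests can disagree is known for finite two-person extensive games, from R. Selten's theory \cite{Selten} and a counterexample of E. van Damme \cite{vanDamme}; see also \cite{Cressman}. Fixed and round-dependent behaviour are compared for knockout contests in \cite{BCV}. In economics, many-player wars of attrition \cite{BK} and the choice of disclosure points in a contest \cite{Hinnosaar} have been studied in terms of equilibrium. We know of no earlier test of the dynamic war of attrition against mutants that deviate in several rounds.

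In Section \ref{sec:dyn} we prove that the dynamic model passes this test exactly when $(N-k+1)V_k$ is strictly concave in $k$. So it is strong convexity of the prizes that destabilizes the dynamic model. For the prizes $(k/N)^\beta$ with $\beta>0$, $\beta\neq1$ and $N$ large, exactly one of the two classical models has an ESS.

In Section \ref{sec:sch} we allow any set of announced exits and give a criterion that is exact outside a null set of prizes. Stability is not monotone in the amount of information. For linear prizes both classical models have an ESS, but only $N-1$ of the $2^{N-2}$ models do. For the prizes $(0,2,3,40)$ none does.

In Section \ref{sec:large} the prizes come from a function $V\in\mathcal{C}^2[0,1]$ with $V'>0$, and $N$ is large. If a point where $V''<0$ lies to the left of a point where $((1-x)V)''>0$, then no choice of announcements gives an ESS. If there is no such pair of points, even with weak inequalities, then one obtains an ESS by hiding an initial run of exits and announcing all the others.

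\section{Preliminaries and Introductory Results}
Throughout, $N\geq2$ and $V_1<\dots<V_N$. The $k$'th player to leave receives $V_k$, the last player receives $V_N$ as soon as she is alone, and waiting costs one unit per unit of time. For $1\leq k\leq N-1$ we put
\begin{equation}
 c_k:=V_{k+1}-V_k,\qquad d_k:=(N-k)c_k,\qquad
 \theta_k:=(N-k-1)\,\frac{c_{k+1}-c_k}{c_k},
\end{equation}
with $c_N=d_N=0$. Then $\theta_{N-1}=0$ and
\begin{equation}\label{dd}
 d_{k+1}-d_k=(\theta_k-1)c_k .
\end{equation}
The strategy found in \cite{HC} for the dynamic model is to wait in round $k$ for an exponential time with mean $d_k$. Against it, every waiting time has expected net gain zero in each round.

We start with an example. Let $N=3$ and let the prizes be $0,1,10$, so that the residents use the means $2$ and $9$. In the first round a mutant quits at once with probability $1/2$, and otherwise behaves like a resident. In the second round she waits $9\log2$ longer than a resident. Consider a player whose opponents are one mutant and one resident. Her first round has expected gain zero unless the opposing mutant quits at once. It is therefore worth $1/2$ to a resident and $3/8$ to a mutant. A resident meets the opposing mutant in the second round with probability $1/6$, and then expects to lose $9/2$. A mutant does so with probability $1/12$, and then expects to lose $9\log 2$. The totals are
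\[
 -\tfrac14\quad\text{for the resident},\qquad
 \tfrac38-\tfrac34\log2\approx-0.145\quad\text{for the mutant}.
\]
Hence the mutant invades. Her stubbornness in the second round is costly to whoever meets it, and her behaviour in the first round makes mutants less likely than residents to meet it.

We now define the general model.
\begin{definition}
A \textit{schedule} is a sequence of integers $0=k_0<k_1<\dots<k_M=N-1$. The exits $k_1,\dots,k_{M-1}$ are called \textit{announced}. Stage $j$ has $n_j:=N-k_{j-1}$ players and $m_j:=k_j-k_{j-1}$ exits, the first of which is exit number $s_j:=k_{j-1}+1$. At the start of the stage each player chooses a waiting time in $[0,\infty)$, and ties are ordered uniformly at random. The first $m_j$ players leave with their prizes and pay their waiting times. The others pay the duration $T_j$ of the stage, which is the $m_j$'th smallest waiting time. A \textit{strategy} assigns measurably to each $j$ and each history $(T_1,\dots,T_{j-1})$ a distribution of waiting times.
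\end{definition}
There are $2^{N-2}$ schedules. For $1\leq m\leq N-1$, the \textit{threshold schedule} with threshold $m$ announces the exits $m,\dots,N-2$. Threshold $1$ is the dynamic model and threshold $N-1$ is the static model.

Fix a stage and drop the index $j$. The \textit{gain} of a player in the stage is $\sum_{r<\min(R,m)}c_{s+r}$ minus the time she pays for, where $R$ is the number of players ordered before her. Sums over $r$ start at $0$. A player's payoff is $V_1$ plus her gains in the stages that she takes part in. For $0\leq u<1$ and $r<m$ let
\[
 b_r(u):=\binom{n-2}{r}u^r(1-u)^{n-2-r},\qquad S_r(u):=\mathbb{P}\{\Bin(n-1,u)\leq r\},
\]
so that $S_r'=-(n-1)b_r$, and put
\begin{equation}
 B:=\sum_{r<m}c_{s+r}b_r,\quad S:=S_{m-1},\quad H:=-\frac{S'}{S},\quad
 \mu:=\frac{(n-1)(1-u)B}{S}.
\end{equation}
If $X\sim\Bin(n-1,u)$, then $\mu(u)=\mathbb{E}[d_{s+X}\mid X<m]$. Thus $\mu$ is a rational function lying between two positive constants, and it is smooth on $[0,1]$. The solution of
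\begin{equation}\label{ode}
 G'=\frac{1-G}{\mu(G)}=\frac{S(G)}{(n-1)B(G)},\qquad G(0)=0,
\end{equation}
is therefore a distribution function with finite mean and a positive density on $[0,\infty)$. Let $\pi$ be the strategy that uses this distribution $G_j$ in stage $j$, whatever the history. In the two classical models $\pi$ is the strategy of \cite{HC}. The next proposition follows from the usual arguments for wars of attrition, which are given in Appendix \ref{app}.

\begin{proposition}\label{nash}
Against opponents who all use $G_j$, every waiting time has expected gain zero in stage $j$. Hence every strategy earns $V_1$ against $N-1$ copies of $\pi$. Every symmetric Nash equilibrium agrees with $\pi$ at Lebesgue-almost every history.
\end{proposition}

Strategies that agree with $\pi$ at almost every history are identified with $\pi$. It is then the only candidate for an ESS. We use Palm's definition \cite{Palm} in the form given in \cite{HW}. Write $\mathcal{J}_N(\cdot\,|\,\cdot)$ for the expected payoff of a strategy against a list of opponents. Since all strategies do equally well against $\pi$, the definition reduces to the following.
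\begin{definition}
A schedule \textit{has an ESS} if
\[
 \Delta(\sigma):=\mathcal{J}_N\big(\pi\,|\,\pi^{\oplus(N-2)},\sigma\big)
 -\mathcal{J}_N\big(\sigma\,|\,\pi^{\oplus(N-2)},\sigma\big)>0
\]
for every strategy $\sigma\neq\pi$. We say that $\sigma$ \textit{invades} if $\Delta(\sigma)<0$.
\end{definition}
The value $\Delta(\sigma)=+\infty$ is allowed, since two mutants may have an infinite expected cost in the last stage.

\section{Stability in the dynamic model}\label{sec:dyn}
We first compute $\Delta$ for an arbitrary schedule. To each stage we attach the functions
\begin{equation}
 Q:=B'+2BH,\qquad \kappa:=(1-u)(B'+BH)-B,\qquad
 \gamma:=\frac{(n-1-m)\,b_{m-1}}{1-u}.
\end{equation}
Since $\kappa=S\mu'/(n-1)$, the function $\kappa$ is bounded. Since $BH=\mu b_{m-1}/(1-u)$, the function $Q$ is bounded in every stage but the last, where it tends to $+\infty$ at $u=1$. In the last stage $\gamma=0$. In the other stages $\gamma$ is the density of the $m$'th smallest of $n-2$ independent uniform variables.

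We measure time in stage $j$ by $u=G_j(t)$, so that a history is a point $(u_1,\dots,u_{j-1})$ of the unit cube. On these histories we put the measure
\[
 d\nu_j:=\prod_{i<j}(1-u_i)^2\gamma_i(u_i)\,du_i ,
\]
where $\nu_1$ is a unit mass. Given a strategy $\sigma$, let $z_j(u)$ be the probability that it chooses a time greater than $u$ in stage $j$. This depends on the history, and for $\pi$ it equals $1-u$. Define
\begin{equation}
 L_j:=\prod_{i<j}\frac{z_i(u_i)}{1-u_i},\qquad \alpha_j:=L_j-1,\qquad
 \delta_j(u):=L_jz_j(u)-(1-u).
\end{equation}
Thus $L_j$ is a mutant's chance of having outlasted the history, relative to that of a resident. We have $\int L_j^2\,d\nu_j\leq1$, and
\begin{equation}\label{link}
 \alpha_1=0,\qquad \alpha_{j+1}=\frac{\delta_j(u_j)}{1-u_j},\qquad
 \int\alpha_{j+1}^2\,d\nu_{j+1}=\iint\gamma_j\delta_j^2\,du\,d\nu_j .
\end{equation}
By induction on $j$, the $\delta_j$ all vanish almost everywhere only if $\sigma=\pi$.

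\begin{lemma}\label{quad}
For every schedule and every strategy $\sigma$,
\begin{equation}\label{quadeq}
 2\Delta(\sigma)=\sum_{j=1}^M\int\left[\int_0^1Q_j\delta_j^2\,du
 -2\alpha_j\int_0^1\kappa_j\delta_j\,du-c_{s_j}\alpha_j^2\right]d\nu_j .
\end{equation}
\end{lemma}
\begin{proof}
Consider a focal player facing one mutant and $N-2$ residents. By Proposition \ref{nash}, a stage contributes to her expected payoff only if both she and the mutant take part in it. Both survive stage $i$ precisely when both outlast the $m_i$'th of the $n_i-2$ residents. So they reach stage $j$ together with weight $L_j\,d\nu_j$ if she plays $\pi$, and with weight $L_j^2\,d\nu_j$ if she plays $\sigma$.

Fix the stage and the history. Put $\eta:=z-(1-u)$, with $\eta(0-)=0$, and let $\eta^\circ$ be the average of the left and right limits of $\eta$. Suppose that the focal player chooses the time $u$, and compare with the case where all her opponents are residents. The probability that the mutant is ordered before her changes by $-\eta^\circ(u)$, and her expected prize is affine in this probability with slope $B(u)$. The probability that the stage is still running at a time $v<u$ changes by $b_{m-1}(v)\eta(v)$, and $b_{m-1}\,dt=BH\,dv$ by (\ref{ode}). Her expected gain is therefore
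\[
 \varphi(u)=-B(u)\eta^\circ(u)-\int_0^uBH\eta\,dv .
\]
Let $g_\pi$ and $g_\sigma$ be the means of $\varphi$ under the two strategies. We use Fubini's theorem, the identity $d(\eta^2)=2\eta^\circ d\eta$ and $\eta(0-)=\eta(1-)=0$ to get
\[
 g_\pi=-\int_0^1B\big(1+(1-u)H\big)\eta\,du,\qquad
 g_\pi-g_\sigma=\int_{[0,1)}\varphi\,d\eta=\frac12\int_0^1Q\eta^2\,du .
\]
This is also valid in the last stage, with $+\infty$ as a possible value, because $BH\eta\geq-(1-u)BH$ is bounded below. The contribution to $\Delta(\sigma)$ is the $\nu_j$-integral of
\[
 Lg_\pi-L^2g_\sigma=\frac12\int_0^1Q\,(L\eta)^2\,du+\alpha\int_0^1B\big(1+(1-u)H\big)L\eta\,du .
\]
Now substitute $L\eta=\delta-\alpha(1-u)$. The mixed term is $-\alpha\int\kappa\delta\,du$, and the coefficient of $\alpha^2$ is $\frac12\int_0^1((1-u)^2B)'\,du=-c_s/2$.
\end{proof}

\begin{theorem}\label{dyn}
The dynamic model has an ESS if and only if $\theta_k<2$ for $1\leq k\leq N-2$. Equivalently, the sequence $(N-k+1)V_k$, $1\leq k\leq N$, is strictly concave. If $\theta_k>2$, then $\pi$ is invaded by a mutant that ignores the history and differs from $\pi$ only in rounds $k$ and $k+1$.
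\end{theorem}
\begin{proof}
With $n=N-k+1$ we have
\[
 nV_k-2(n-1)V_{k+1}+(n-2)V_{k+2}=(n-2)c_{k+1}-nc_k=(\theta_k-2)c_k ,
\]
so the two conditions are equivalent. In a stage with one exit,
\begin{equation}\label{one}
 Q=nc_s(1-u)^{n-3},\qquad\gamma=(n-2)(1-u)^{n-3},\qquad\kappa=0 .
\end{equation}
Lemma \ref{quad} and (\ref{link}) therefore give
\begin{equation}\label{dyneq}
 2\Delta(\sigma)=\sum_{j=1}^{N-1}(2-\theta_j)\,c_j\iint(1-u)^{N-j-2}\delta_j^2\,du\,d\nu_j .
\end{equation}
If all $\theta_j<2$, this is positive for $\sigma\neq\pi$.

Suppose that $\theta_k>2$. Let the mutant quit at once with probability $p$ in round $k$, and add a fixed delay in round $k+1$:
\[
 z_k=(1-p)(1-u),\qquad z_{k+1}=\min\Big(1,\frac{1-u}{1-p}\Big).
\]
Then $\delta_k=-p(1-u)$ and $\delta_{k+1}=-(p-u)_+$. For $j>k+1$ we have $|\delta_j|\leq p(1-u)$, and $\delta_j=0$ unless $u_{k+1}<p$. Hence term $k$ of (\ref{dyneq}) is a fixed negative multiple of $p^2$, and the other terms are $\mathcal{O}(p^3)$. The mutant invades for small $p$.

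Finally suppose that $\theta_k=2$. Take $z_k=\min(1,2(1-u))$, so that $L_{k+1}\geq1$, and take $z_{k+1}=(1-u)/L_{k+1}$. Follow $\pi$ in the other rounds. Then $\delta_j=0$ for $j\neq k$, and $\Delta(\sigma)=0$ although $\sigma\neq\pi$.
\end{proof}

The theorem does not contradict the stability of each separate round, since the invader needs both of her deviations.

\begin{corollary}
Let $V_k=(k/N)^\beta$. If $0<\beta\leq1$, the dynamic model has an ESS for all $N$. If $\beta>1$, it has none for large $N$. If $\beta=2$, it has one exactly when $N\leq4$.
\end{corollary}
\begin{proof}
For $\beta\leq1$ all $\theta_k\leq0$. For $\beta>1$ the number $\theta_1$ is a fixed positive multiple of $N-2$. For $\beta=2$ we have $\theta_k=2(N-k-1)/(2k+1)$.
\end{proof}
By \cite[Section 5]{HW}, the static model with these prizes has an ESS if $\beta\geq1$, and has none for large $N$ if $\beta<1$. The two models thus fail on opposite sides of $\beta=1$.

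\section{Stability for a general schedule}\label{sec:sch}
When a stage has several exits, the mixed term in (\ref{quadeq}) is in general present. We remove it by completing squares from the last stage backwards, as in the Riccati recursion of linear-quadratic control. Put $w_{M+1}:=0$ and
\begin{equation}\label{ric}
 E_j:=Q_j-w_{j+1}\gamma_j\quad(j\geq1),\qquad
 w_j:=c_{s_j}+\int_0^1\frac{\kappa_j^2}{E_j}\,du\quad(j\geq2),
\end{equation}
with $0/0:=0$. The recursion \textit{breaks down} if some $E_j$ takes a negative value in $(0,1)$ or some $w_j$ is infinite. If it does not break down, we call the schedule \textit{admissible}. Each $E_j$ is rational, so it has finitely many zeros unless it vanishes identically.

\begin{lemma}\label{tie}
The function $E_j$ vanishes identically if and only if
\begin{equation}\label{tieeq}
 m_j=1\quad\text{and}\quad n_jc_{s_j}=(n_j-2)w_{j+1}.
\end{equation}
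In that case $\kappa_j=0$.
\end{lemma}
\begin{proof}
For $m=1$ see (\ref{one}). Suppose that $m\geq2$ and $E=0$. Then $BS'/S$ is a polynomial. Write $S=(1-u)^{n-m}P$, where $P$ has degree $m-1$ and $P(0)P(1)\neq0$. Since $S'$ has no zeros other than $0$ and $1$, $P$ divides $B$. But $B$ has degree at most $n-2$ and is also divisible by $(1-u)^{n-m-1}$. So $\mu$ is constant and $\kappa=0$. As $H(0)=\gamma(0)=0$, we get $E(0)=B'(0)=B(0)>0$, a contradiction.
\end{proof}

\begin{theorem}\label{crit}
For every schedule the following holds.
\begin{enumerate}[(i)]
\item If the schedule is admissible, then no mutant invades. If in addition no stage satisfies (\ref{tieeq}), then the schedule has an ESS.
\item If the schedule is not admissible, then some mutant invades. Its waiting times can be taken to have smooth positive densities.
\end{enumerate}
\end{theorem}
\begin{proof}
For an admissible schedule, (\ref{link}), (\ref{quadeq}) and (\ref{ric}) give
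\[
 2\Delta(\sigma)=\sum_{j=1}^M\iint E_j\Big(\delta_j-\alpha_j\frac{\kappa_j}{E_j}\Big)^2du\,d\nu_j\geq0 .
\]
Suppose that no $E_j$ vanishes identically and that $\Delta(\sigma)=0$. Then $\alpha_1=0$ forces $\delta_1=0$, hence $\alpha_2=0$, hence $\delta_2=0$, and so on, almost everywhere. This proves (i).

For (ii) we construct mutants that first deviate in a given stage $j$. Take $f_j\in\mathcal{C}_c^\infty(0,1)$. For $i>j$ take $f_i\in\mathcal{C}^\infty[0,1]$ with $f_i(0)=1$ and $f_i=0$ near $1$. Starting from $\alpha_j=0$, and using (\ref{link}), define
\[
 \delta_j:=\varepsilon f_j,\qquad \delta_i:=\alpha_if_i\quad(i>j),\qquad
 z_i:=\frac{1-u+\delta_i}{1+\alpha_i}\quad(i\geq j).
\]
All $\alpha_i$ are $\mathcal{O}(\varepsilon)$, uniformly in the history. So for small $\varepsilon$ each $z_i$ has a negative derivative and runs from $1$ to $0$. We have thus defined a strategy $\sigma$ with the prescribed $\alpha_i$ and $\delta_i$. Put $\tilde w_{M+1}:=0$ and
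\[
 \tilde w_i:=c_{s_i}+\int_0^1\Big(2\kappa_if_i-(Q_i-\tilde w_{i+1}\gamma_i)f_i^2\Big)du\qquad(i>j).
\]
For $i>j$, term $i$ of (\ref{quadeq}) equals $\tilde w_{i+1}\int\alpha_{i+1}^2d\nu_{i+1}-\tilde w_i\int\alpha_i^2d\nu_i$. The sum telescopes, and
\begin{equation}\label{inv}
 2\Delta(\sigma)=\varepsilon^2\Big(\int d\nu_j\Big)\int_0^1(Q_j-\tilde w_{j+1}\gamma_j)f_j^2\,du .
\end{equation}

We claim that if the recursion gets as far as $w_i\in(0,\infty]$, then $f_i,\dots,f_M$ can be chosen so that $\tilde w_i$ exceeds any given number below $w_i$. Indeed,
\[
 \tilde w_i=c_{s_i}+\int_0^1(2\kappa_if_i-E_if_i^2)\,du-(w_{i+1}-\tilde w_{i+1})\int_0^1\gamma_if_i^2\,du .
\]
Take $f_i=\zeta\kappa_i/E_i$, where the smooth cut-off $0\leq\zeta\leq1$ vanishes near $0$, $1$ and the zeros of $E_i$. (If $E_i=0$, take $f_i=0$.) As $\zeta$ increases to $1$, the first integral increases to $w_i-c_{s_i}$. Adding a narrow bump makes $f_i(0)=1$ and changes this integral arbitrarily little. With $f_i$ fixed, backward induction makes the loss from the last term as small as we please. This proves the claim.

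If the recursion breaks down because $E_j$ is negative somewhere, choose $f_j$ with $\int E_jf_j^2<0$. If it breaks down because $w_{j+1}=\infty$, choose any $f_j\neq0$. In both cases the claim lets us make (\ref{inv}) negative.
\end{proof}

Since $w_{j+1}$ depends only on the increments after stage $j$, the equality (\ref{tieeq}) holds only on a null set of prizes. Outside this set, a schedule has an ESS if and only if it is admissible. The mutants in (ii) almost surely avoid any null set of histories, so changing $\pi$ on such a set is no defence against them. For the static model the criterion reads $Q\geq0$. Up to a positive factor, $Q$ is then the function whose positivity is the sufficient condition of \cite{HC} used in \cite{HW}.

To apply the criterion we express it through the numbers $\theta_k$. In a given stage put
\[
 E^0:=Q-c_{s+m}\gamma,\qquad \lambda_r:=\frac{b_{m-1}S_r}{b_rS}\quad(r<m).
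\]
For an admissible schedule $w_{j+1}\geq c_{s+m}$, and hence $0\leq E\leq E^0$.

\begin{lemma}\label{key}
On $(0,1)$ we have $0\leq\lambda_r\leq\lambda_{m-1}=1$, the ratio $S_r/S$ is non-increasing, and
\begin{align}
 (1-u)E^0&=\sum_{r<m}c_{s+r}b_r\Big[(1-\lambda_r)\theta_{s+r}+\lambda_r(2-\theta_{s+r})\Big],\label{keyE}\\
 \kappa&=\sum_{r<m}c_{s+r}b_r(1-\lambda_r)(\theta_{s+r}-1),\label{keyk}\\
 \Lambda&:=\sum_{r<m}b_r\lambda_r\leq m\,b_{m-1}.\label{keyL}
\end{align}
\end{lemma}
\begin{proof}
The quotient $S_r(u)/b_r(u)=(n-1)\int_u^1b_r(v)/b_r(u)\,dv$ increases with $r$, because its integrand does. Hence $\lambda_r\leq1$, and
\[
 S\cdot(S_r/S)'=S_r'+HS_r=-(n-1)b_r(1-\lambda_r)\leq0 .
\]
The bound (\ref{keyL}) follows from $S_r\leq S$. Summation by parts and (\ref{dd}) give
\[
 \mu=d_{s+m}-\sum_{r<m}(\theta_{s+r}-1)c_{s+r}\frac{S_r}{S}.
\]
Differentiating and using $\kappa=S\mu'/(n-1)$ yields (\ref{keyk}). Finally, $(1-u)Q=\kappa+B+\mu b_{m-1}$ and $(1-u)c_{s+m}\gamma=d_{s+m}b_{m-1}$. Therefore
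\[
 (1-u)E^0=\sum_{r<m}c_{s+r}b_r\big[1+(1-2\lambda_r)(\theta_{s+r}-1)\big],
\]
which is (\ref{keyE}).
\end{proof}

Formula (\ref{keyE}) joins the two classical models. Each bracket is an average of $\theta_k$, whose sign is the convexity condition of \cite{HW}, and $2-\theta_k$, whose sign is the condition of Theorem \ref{dyn}.

\begin{lemma}\label{nec}
Let the schedule be admissible.
\begin{enumerate}[(i)]
\item If $j\geq2$ and $k=k_{j-1}$, then
\begin{equation}\label{budget}
 \int_0^1\frac{\kappa_j^2}{E_j}\,du\leq\frac{(2-\theta_k)c_k}{N-k-1}.
\end{equation}
In particular, no exit with $\theta_k>2$ is announced.
\item If $m_j\geq2$, then $\theta_{s_j}\geq0$. If also $j\geq2$, then $\theta_{s_j}>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), work in stage $j-1$ and let $u\to1$. Since $b_r/b_{m-1}\to0$ for $r<m-1$, (\ref{keyE}) gives
\[
 0\leq\frac{(1-u)E}{b_{m-1}}\longrightarrow(2-\theta_k)c_k-(N-k-1)(w_j-c_{k+1}).
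\]
For (ii), let $u\to0$ in stage $j$. We get $E(0)=c_s\theta_s$ and $\kappa(0)=c_s(\theta_s-1)$, so $\theta_s\geq0$. If $\theta_s=0$, then $E=\mathcal{O}(u)$ and $\int\kappa^2/E$ diverges.
\end{proof}

For a threshold schedule the recursion is trivial, since $\kappa_j=0$ for $j\geq2$. By (\ref{one}) and Theorem \ref{crit},
\begin{equation}\label{thr}
 \text{threshold $m$ has an ESS if $E_1^0>0$ on $(0,1)$ and $\theta_k<2$ for all $k>m$.}
\end{equation}

\begin{corollary}\label{ex}
\leavevmode
\begin{enumerate}[(i)]
\item If $c_1>\dots>c_{N-1}$, the dynamic model is the only schedule with an ESS.
\item If $c_1=\dots=c_{N-1}$, the schedules with an ESS are exactly the $N-1$ threshold schedules.
\item If $c_k=1/(N-k)$ for $k\leq N-1$, every schedule has an ESS.
\item If $N\leq3$, some schedule has an ESS. For the prizes $(0,2,3,40)$ none has.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from Theorem \ref{dyn} and Lemma \ref{nec}(ii). In (ii) all $\theta_k=0$. By Lemma \ref{nec}(ii) only the first stage can have several exits, and the converse follows from (\ref{keyE}) and (\ref{thr}). In (iii) we have $\theta_k=1$ for $k\leq N-2$, so Lemma \ref{key} gives $\kappa=0$ and $E=E^0>0$ in every stage.

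In (iv), the case $N=2$ is covered by Theorem \ref{dyn}. For $N=3$ the dynamic model has an ESS if $\theta_1<2$. The static model has one if $\theta_1\geq0$, since then $B'\geq0$ and $Q>0$. For the prizes $(0,2,3,40)$ we have $\theta_1=-1$ and $\theta_2=36$. By Lemma \ref{nec}, an admissible schedule must announce exit $1$ and hide exit $2$. In its second stage
\[
 E=36+\frac{4u(1+36u)}{1-u^2},\qquad\kappa=35\,\frac{1-u}{1+u}.
\]
The Cauchy--Schwarz inequality with $f=1-u^2$ gives
\[
 \int_0^1\frac{\kappa^2}{E}\,du\geq\frac{(\int\kappa f)^2}{\int Ef^2}=\frac{(35/3)^2}{197/5}>3,
\]
whereas the right-hand side of (\ref{budget}) equals $3$.
\end{proof}

\section{Schedules in the limit of many players}\label{sec:large}
From now on $V_k=V(k/N)$, where $V\in\mathcal{C}^2[0,1]$ and $V'>0$ on $[0,1]$. Put
\[
 \Theta(x):=\frac{(1-x)V''(x)}{V'(x)},
\]
and note that $\Theta(1)=0$. By the mean value theorem, $Nc_k-V'(k/N)$ and $\theta_k-\Theta(k/N)$ tend to zero uniformly in $1\leq k\leq N-1$. The letter $C$ denotes positive constants that depend only on $V$.

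The inequality $\Theta>0$ says that $V''>0$, and $\Theta<2$ says that $((1-x)V)''<0$. The latter is a strict form of Myerson's regularity condition \cite{Myerson} for the distribution with quantile function $V$. When $V(0)=0$, this is the limiting distribution of exit times found in \cite{HW}.

We first describe the stages that contain a positive fraction of all exits.

\begin{lemma}\label{long}
Consider admissible schedules along a sequence $N\to\infty$. In each of them take a stage $j=j(N)$, and suppose that $k_{j-1}/N\to a$ and $k_j/N\to a'>a$. Then $\Theta\geq0$ on $[a,a']$. If $j\geq2$ along the sequence, then $\Theta=1$ on $[a,a']$.
\end{lemma}
\begin{proof}
We have $m/n\to u_*:=(a'-a)/(1-a)$. Fix $u\in(0,u_*)$ and put $x=a+(1-a)u$. Then $b_{m-1}(u)$ is exponentially small in $N$, so $\Lambda(u)\to0$ by (\ref{keyL}). The law of large numbers, applied in (\ref{keyE}) and (\ref{keyk}), gives
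\[
 N(1-u)E^0(u)\to V'(x)\Theta(x),\qquad N\kappa(u)\to V'(x)(\Theta(x)-1).
\]
The first claim follows from $E^0\geq0$. For the second, (\ref{keyE}) shows that $N(1-u)E\leq C$. By Fatou's lemma,
\[
 \int_0^{u_*}(1-u)V'(x)^2(\Theta(x)-1)^2\,du\leq C\liminf_{N\to\infty}N\int_0^1\frac{\kappa^2}{E}\,du .
\]
By (\ref{budget}) we have $N\int\kappa^2/E\leq C/(n-1)$, which tends to zero.
\end{proof}

We can now answer the question of the introduction for large $N$.

\begin{theorem}\label{large}
Let $V\in\mathcal{C}^2[0,1]$ with $V'>0$ on $[0,1]$, and let $V_k=V(k/N)$.
\begin{enumerate}[(i)]
\item If there are $x_1<x_2$ with $\Theta(x_1)<0$ and $\Theta(x_2)>2$, then for all large $N$ no schedule has an ESS.
\item If there are no $x_1<x_2$ with $\Theta(x_1)\leq0$ and $\Theta(x_2)\geq2$, then for all large $N$ some threshold schedule has an ESS.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), suppose that there are admissible schedules for infinitely many $N$. Choose $x_3\in(x_2,1)$ with $\Theta>2$ on $[x_2,x_3]$. By Lemma \ref{nec}(i), for large $N$ no exit $k$ with $k/N\in[x_2,x_3]$ is announced, so all these exits belong to one stage. Along a subsequence Lemma \ref{long} applies to this stage, with $[a,a']\supset[x_2,x_3]$. Since $\Theta(x_2)\neq1$, the stage is eventually the first one. But then $a=0$ and $\Theta(x_1)\geq0$, a contradiction.

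For (ii), if $\Theta<2$ on $[0,1]$ we use Theorem \ref{dyn}. Otherwise let $x_2<1$ be the last point where $\Theta\geq2$, and let $x_*\in(x_2,1)$ be the first later point where $\Theta=1$. By the hypothesis, $\Theta>0$ on $[0,x_*]$. We take the threshold $m:=\lfloor x_*N\rfloor$. Fix $x_2<y<y'<x_*$ and put $p:=\lfloor yN\rfloor$. There is an $\varepsilon>0$ such that, for large $N$,
\[
 \theta_k\geq\varepsilon\quad(k\leq m),\qquad\theta_k\leq2-\varepsilon\quad(k>p).
\]
By (\ref{thr}) it remains to show that $E^0>0$ in the first stage. The bracket in (\ref{keyE}) is at least $\varepsilon$ for $r>p$, and at least $\varepsilon-C\lambda_r$ for $r\leq p$. With $Z:=\sum_{r<m}b_r$ we obtain
\begin{equation}\label{low}
 N(1-u)E^0\geq Z\left(\frac{\varepsilon}{C}-CN\,\frac{b_{m-1}}{Z}\cdot\frac{S_p}{S}\right).
\end{equation}
Both $b_{m-1}/Z$ and $S_p/S$ are at most $1$. For $u\leq y'$ the first is exponentially small in $N$, uniformly in $u$, by Hoeffding's inequality and $y'<x_*$. For $u\geq y'$ the second is at most $S_p(y')/S(y')$ by Lemma \ref{key}, and this is exponentially small because $y<y'<x_*$. So for large $N$ the right-hand side of (\ref{low}) is positive on all of $(0,1)$.
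\end{proof}

For $V(x)=3x+6x^2-4x^3$ we have $\Theta(0)=4$, $\Theta>0$ on $[0,1/2)$ and $\Theta<0$ on $(1/2,1)$. For large $N$ the dynamic model has no ESS by Theorem \ref{dyn}, and the static model has none by Lemma \ref{long}. Yet an intermediate threshold schedule has one. For $V(x)=x+2(2x-1)^3+2$ we have $\Theta(0)<0$ and $\Theta(5/8)=18/7$, so for large $N$ every schedule fails.

Our last result shows that near the end of the game the threshold form is forced.

\begin{theorem}\label{rigid}
For $V$ as in Theorem \ref{large} there are $\rho>0$ and $N_0$ with the following property. If $N\geq N_0$ and a schedule with an ESS announces exit $k$, then it announces every exit $l$ with $\max(k,(1-\rho)N)\leq l\leq N-2$.
\end{theorem}
\begin{proof}
Fix $\varepsilon\in(0,1/2)$ with $\log(1+1/\varepsilon)>3840$. Since $\Theta(1)=0$, we can choose $\rho$ so that $|\Theta|<\varepsilon$ and $\max V'<2\min V'$ on $[1-2\rho,1]$. For large $N$ there is then a $c=c(N)>0$ such that $|\theta_i|\leq\varepsilon$ and $c\leq c_i\leq2c$ whenever $(1-2\rho)N\leq i\leq N-1$.

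It suffices to show that a stage $j\geq2$ with $k_j\geq(1-\rho)N$ has only one exit. For large $N$ such a stage satisfies $k_{j-1}\geq(1-2\rho)N$. Otherwise Lemma \ref{long}, applied along a subsequence, would give $\Theta(1-\rho)=1$. Suppose that the stage has $m\geq2$ exits, and let $0<u\leq1/(6n)$. By (\ref{keyL}),
\[
 \Lambda\leq\frac{m\,(nu)^{m-1}}{(m-1)!}\leq2nu,\qquad\text{while}\qquad\sum_{r<m}b_r\geq b_0\geq1-nu .
\]
So (\ref{keyk}) and (\ref{keyE}) give
\[
 -\kappa\geq\frac c2(1-3nu)\geq\frac c4,\qquad
 E\leq\frac{2c(\varepsilon+2\Lambda)}{1-u}\leq4c(\varepsilon+6nu).
\]
Consequently
\[
 \int_0^1\frac{\kappa^2}{E}\,du\geq\frac{c}{64}\int_0^{1/(6n)}\frac{du}{\varepsilon+6nu}
 =\frac{c}{384\,n}\log\Big(1+\frac1\varepsilon\Big)>\frac{10c}{n}.
\]
But the right-hand side of (\ref{budget}) is at most $5c/(n-1)\leq10c/n$, a contradiction.
\end{proof}

If such a $V$ is also convex, the static model has an ESS by \cite{HW}. Theorem \ref{rigid} shows that for large $N$ this stability is destroyed by announcing any single exit $k<N-2$. Corollary \ref{ex}(iii), where the prizes grow like $-\log(1-x)$, shows that the theorem needs some assumption on the top prizes.

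Two borderline cases have been left undecided. One is the equality (\ref{tieeq}) for a general schedule, where we know only that no mutant invades. The other is that of prize functions which satisfy neither hypothesis of Theorem \ref{large}.

\appendix
\section{Uniqueness of the symmetric equilibrium}\label{app}
Here we prove Proposition \ref{nash}. Consider first a single stage, with the gains as payoffs. Against $n-1$ opponents who use a continuous distribution function $F$, the waiting time $x$ has expected gain
\begin{align*}
 \psi(x)&=\sum_{r<m}c_{s+r}\big(1-S_r(F(x))\big)-\int_0^xS(F(t))\,dt\\
 &=(n-1)\int_0^{F(x)}B(u)\,du-\int_0^xS(F(t))\,dt .
\end{align*}
For $F=G$ this vanishes by (\ref{ode}), which proves the first two assertions.

Now let $F$ be any distribution that is a best reply to itself in the stage. It has no atom. Indeed, waiting slightly longer than an atom wins all ties, which raises the expected prize by a fixed amount at an arbitrarily small cost. So $\psi$ is continuous, and it is maximal on the support of $F$. If $F$ were constant and less than $1$ on an interval, then $\psi$ would decrease strictly up to the next point of the support, which is impossible. Hence the support is an interval starting at $0$, and on it $\psi=\psi(0)=0$. Since $B>0$ on $[0,1)$, it follows that $F$ solves (\ref{ode}) as long as $F<1$. Thus $F=G$.

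Finally let $\sigma$ be a symmetric equilibrium of the whole game. Call a set of histories negligible if it has probability zero when all players use $\sigma$. Assume, by backward induction, that $\sigma$ agrees with $\pi$ after stage $j$ outside a negligible set. A player who deviates only in stage $j$, and survives it, observes the $m_j$'th smallest of $n_j-1$ independent draws. Its law has the same null sets as that of the $m_j$'th smallest of $n_j$ draws. So she almost surely avoids the negligible set, and her later gains have mean zero.

Suppose that on a non-negligible set of histories the distribution used in stage $j$ is not a best reply to itself. The expected gain at any time is at most its limit from the right. Hence one fixed rational waiting time does strictly better on a non-negligible subset, and this is a profitable deviation. So $\sigma$ uses $G_j$ outside a negligible set, which completes the induction. Since each $G_j$ has a positive density, it follows stage by stage that the negligible sets are the Lebesgue null sets. \qed

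\end{document}
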